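# On the Newton–Moser Method with a Crude Initial Inverse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove convergence theorems for the inverse-free Newton–Moser method of Ulm and Hald in which the initial operator $A_0$ need not be close to the inverse of the derivative. Suppose that $F'(x)=J(I+\Delta(x))$ in a specified ball around the solution. In Hilbert space, with $A_0J$ selfadjoint, injective and between $0$ and $I$, the method converges if $\|\Delta\|\le 1/15$, however ill-conditioned $J$ is. In Banach space, convergence for the linearized problem carries over to $F$ if $\|\Delta\|$ is at most a small multiple of $K^{-1}(1+\log K)^{-2}$, where $K$ is the Ritt constant of $I-A_0J$. For every complex-linear $A_0J$ this bound is best possible apart from a constant and the logarithms. For a single real equation we replace Hald's radius $2/9$ by the optimal value $\sqrt3-1$.

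## 1. Introduction

This paper concerns the following method for finding a solution $\alpha$ of a nonlinear equation $F(x)=0$:

$$x_{n+1}=x_n-A_nF(x_n),\tag{1.1}$$

$$A_{n+1}=2A_n-A_nF'(x_{n+1})A_n.\tag{1.2}$$

Formula (1.2) is one step of Schulz's iteration for the inverse of $F'(x_{n+1})$, so no linear equations are solved. The scheme goes back to Ulm [17]. Hald [7] studied it as an improvement of a method of Moser. For a single equation $f(x)=0$ he assumes $|f'|\ge m$ and $|f''|\le M$ in an open interval with midpoint $\alpha$ which contains $x_0$. With $y_n=A_n$ and $e_n=x_n-\alpha$ he sets

$$s_n=|1-y_nf'(x_n)|+\frac{9M}{4m}|e_n|.$$

His main theorem states that $s_0<\frac12$ implies $s_{n+1}\le2s_n^2$ for all $n$. Moreover $|e_{n+1}|\le s_n|e_n|$. The convergence is thus R-quadratic, i.e. $\limsup|e_n|^{2^{-n}}<1$.

Convergence theorems in Banach space have been given by Burmeister [3] and by Potra and Pták [14]. Weaker smoothness conditions are treated in [1, 4, 5]. Apart from results based on order and convexity, the theorems known to us all require a bound $d<1$ for the norm of $I-A_0F'$ at $x_0$ or at $\alpha$. Their remaining conditions become more restrictive as $d$ approaches one.

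This is a serious drawback for a method which is meant to avoid inversion. The usual inverse-free start for Schulz's iteration is a small multiple of the adjoint, see [2], and then $1-d$ is of order $\kappa^{-2}$, where $\kappa$ is the condition number. For an ill-posed equation $d<1$ is impossible.

We will show that $d$ is not the relevant quantity. If $F$ is linear with derivative $J$, then $e_n=T^{2^n-1}e_0$, where $T=I-A_0J$. The amount of nonlinearity which the method tolerates is governed by the Ritt constant

$$K(T)=\sup_{|z|<1}|1-z|\,\|(I-zT)^{-1}\|.\tag{1.3}$$

This constant is at most $2/(1-\|T\|)$ when $\|T\|<1$. But it is at most $2$ for every selfadjoint $T$ with $0\le T\le I$, and it can be finite when $\|T\|>1$.

In Section 2 we sharpen Hald's theorem under his own assumptions. Section 3 contains the error equations for systems. In Section 4 we treat Hilbert spaces and show that the start $A_0=\tau F'(x_0)^*$ gives a radius of convergence which, in terms of the affine invariant Lipschitz constant, is independent of $\tau$ and $\kappa$. Section 5 contains the general theorem in terms of $K(T)$. In Section 6 we prove that its powers of $K(T)$ cannot be improved. Whether its logarithmic factors are needed remains open. Section 7 gives two applications.

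## 2. A Single Equation

Let $f$ be twice differentiable in an open interval $B$ whose midpoint $\alpha$ is a root. Let $m=\inf_B|f'|>0$ and $M=\sup_B|f''|<\infty$, and put

$$u_n=y_nf'(x_n),\qquad t_n=M|e_n|/m,\qquad q_n=t_n+\tfrac12t_n^2.$$

**Theorem 1.** *Let $x_0\in B$, $u_0>0$ and $U=\max(1,u_0)$. If*

$$U+U^2q_0<2,\tag{2.1}$$

*then $x_n$ stays in $B$ and converges R-quadratically to $\alpha$. Conversely, if $u\ge1$, $t>0$ and $u+u^2(t+\frac12t^2)>2$, then there is a quadratic polynomial with $u_0=u$ and $t_0=t$ for which $x_n$ does not converge to $\alpha$.*

**Remark.** Hald's condition reads $|1-u_0|+\frac94t_0<\frac12$, and it implies (2.1). This is clear for $u_0\le1$. For $u_0=1+d>1$ we have $U^2q_0\le\frac52t_0<\frac{10}9(\frac12-d)<1-d$. Hald's condition requires $u_0>\frac12$ and $t_0<\frac29$. Theorem 1 admits all $u_0$ in $(0,1]$ and all $t_0<\sqrt3-1$, and this radius is optimal for $u_0=1$.

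*Proof.* Condition (2.1) gives $t_0\le q_0<1$. Suppose that $x_n\in B$, $u_n>0$, $t_n\le t_0$ and $u_n+u_n^2q_n<2$, as is the case for $n=0$. By Taylor's formula $f(x_n)=\theta f'(x_n)e_n$ with $|\theta-1|\le t_n/2$. Thus

$$e_{n+1}=(1-u_n\theta)e_n.\tag{2.2}$$

We have $0<u_n\theta<2$, because $u_n\theta\le\frac32$ if $u_n\le1$, and $u_n\theta\le u_n+u_n^2q_n$ otherwise. Hence $x_{n+1}\in B$ and $t_{n+1}\le t_n$.

The number $w_n=y_nf'(x_{n+1})$ is positive, since $f'$ has constant sign. Moreover

$$|w_n-u_n|\le|y_n|\,M\,u_n\theta|e_n|\le u_n^2q_n.$$

Therefore $w_n<2$, and $u_{n+1}=w_n(2-w_n)$ lies in $(0,1]$. Our assumptions thus hold for $n+1$, and so for all $n$.

For $n\ge1$ put $d_n=1-u_n$. Then

$$0\le d_{n+1}=(1-w_n)^2\le(d_n+u_n^2q_n)^2,\tag{2.3}$$

that is, $u_{n+1}\ge v(2-v)$ with $v=u_n(1-u_nq_n)$. If $u_n\le\frac14$, this gives $u_{n+1}\ge\frac34\cdot\frac74u_n>u_n$. Otherwise it gives $u_{n+1}\ge v\ge(1-q_0)/4$. Hence $\inf u_n>0$.

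By (2.2) we have $|e_{n+1}|\le(1-u_n/2)|e_n|$ for $n\ge1$, so $e_n\to0$. The upper limit $\bar d<1$ of $d_n$ satisfies $\bar d\le\bar d^{\,2}$ by (2.3), and is therefore zero. Thus $s_n<\frac12$ for large $n$, and Hald's theorem gives the rate.

For the converse take $t'>t$, $B=(-t',t')$, $f(x)=(1+t')x+\frac12x^2$ and $x_0=-t$. Then $m=M=1$ and $t_0=t$. With $y_0=u/f'(x_0)$ we find $x_1>0$ and

$$w_0=u+u^2|f(x_0)|/f'(x_0)^2.$$

This tends to $u+u^2(t+\frac12t^2)$ as $t'\to t$, so we can arrange that $w_0>2$. Then $y_1<0$. Since $f$ and $f'$ are positive for $x>0$, all later $y_n$ are negative and $x_n$ increases. This completes the proof.

## 3. The Error Equations

From now on $X$ and $Y$ are real Banach spaces, and $F$ maps an open subset of $X$ continuously differentiably into $Y$. This subset contains a closed ball $B$ with center $\alpha$, where $F(\alpha)=0$. We assume that there is a bounded operator $J$ such that

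$$F'(x)=J(I+\Delta(x)),\qquad\|\Delta(x)\|\le\delta\qquad(x\in B),\tag{3.1}$$

where $\Delta(x)$ is a bounded operator on $X$ depending continuously on $x$. For quadratic convergence we also need

$$\|\Delta(x)-\Delta(\alpha)\|\le L\|x-\alpha\|\qquad(x\in B).\tag{3.2}$$

If $J$ is invertible, then $\Delta(x)=J^{-1}F'(x)-I$. We do not assume this. In general (3.1) is the range invariance condition from the theory of ill-posed problems, see [9].

Put $P_n=A_nJ$, $T_n=I-P_n$ and $T=T_0$. If $x_n\in B$, then $F(x_n)=J(e_n+b_n)$ with $b_n=\int_0^1\Delta(\alpha+te_n)e_n\,dt$. Writing $\Delta_n=\Delta(x_n)$ we get from (1.1) and (1.2)

$$e_{n+1}=T_ne_n-P_nb_n,\qquad\|b_n\|\le\delta\|e_n\|,\tag{3.3}$$

$$T_{n+1}=T_n^2+P_n\Delta_{n+1}P_n,\qquad\|\Delta_{n+1}\|\le\delta.\tag{3.4}$$

We agree to set $b_n=0$ and $\Delta_n=0$ if $\alpha+e_n$ is outside $B$. Then (3.3) and (3.4) define sequences for all $n$. Once we have shown that $\alpha+e_n$ always lies in $B$, these sequences describe the actual iteration.

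The last phase of the iteration is covered by the following form of Hald's argument.

**Lemma 1.** *Assume (3.1) and (3.2), and let all $x_n$ lie in $B$. Let $\beta\ge1$ be a bound for all $\|A_nJ\|$ and $\|A_nF'(\alpha)\|$. Put $E_n=I-A_nF'(\alpha)$ and $\sigma_n=\|E_n\|+\beta^2L\|e_n\|$. If $\sigma_N\le\frac12$, then $\|e_{N+k}\|\le2^{1-2^k}\|e_N\|$ for all $k\ge0$.*

*Proof.* We have

$$e_{n+1}=E_ne_n-P_n(b_n-\Delta(\alpha)e_n),\qquad E_{n+1}=E_n^2+P_n(\Delta_{n+1}-\Delta(\alpha))A_nF'(\alpha).$$

The first equation gives $\|e_{n+1}\|\le(\|E_n\|+\frac12\beta L\|e_n\|)\|e_n\|\le\sigma_n\|e_n\|$. Together with the second it gives

$$\sigma_{n+1}\le\|E_n\|^2+2\beta^2L\|e_{n+1}\|\le\sigma_n^2.$$

Hence $\sigma_{N+i}\le2^{-2^i}$, and the lemma follows by multiplying these bounds.

## 4. The Scheme in Hilbert Space

**Theorem 2.** *Let $X$ be a Hilbert space, and let $A_0J$ be selfadjoint with $0\le A_0J\le I$. Assume that (3.1) holds with $\delta=\frac1{15}$ in the ball $B$ of radius $\frac{11}{10}\|e_0\|$. Then all $x_n$ lie in $B$, and the following hold.*

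*(i) If $e_0$ is orthogonal to the null space of $A_0J$, then $x_n\to\alpha$.*

*(ii) If $e_0=(A_0J)^\nu w$ with $0<\nu\le\frac12$, then $\|e_n\|\le10\cdot2^{-\nu n}\|w\|$.*

*(iii) If $A_0J\ge\mu I$ with $\mu>0$ and (3.2) holds, then the convergence is R-quadratic. If in addition $L\|e_0\|\le\frac1{17}$, then with $N=\lceil\log_2(4/\mu)\rceil$ we have*

$$\|e_{N+k}\|\le\tfrac{11}{10}\,2^{1-2^k}\|e_0\|\qquad(k\ge0).$$

**Remark.** In (i) and (ii) the operator $J$ may be compact, and $\|I-A_0J\|$ may equal one. In (iii) the number $\mu$ affects only $N$, and about $\log_2(1/\mu)$ steps are needed even for linear $F$. We do not claim that $\frac1{15}$ is optimal.

Schulz's iteration for linear ill-posed equations is discussed in [11]. A continuous method with a regularization parameter and an updated inverse is given in [15]. The representation (4.2) below resembles those used for regularized Newton methods, see [9]. The new point is the invariant form (4.1) of the perturbed Schulz iterates.

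*Proof.* Let $S_n=T^{2^n}$ and $U_n=I-S_n$. We will first show that

$$P_n=U_n+U_nZ_nU_n\qquad\text{with}\quad\|Z_n\|\le\tfrac14.\tag{4.1}$$

This holds for $n=0$ with $Z_0=0$. Assume it for $n$ and drop the index. Since $P=U(I+ZU)=(I+UZ)U$ and $2U-U^2=U_{n+1}$, Eq. (3.4) gives

$$P_{n+1}=2P-P^2-P\Delta_{n+1}P=U_{n+1}+U(SZ+ZS-W)U,$$

where

$$W=ZU^2Z+(I+ZU)\Delta_{n+1}(I+UZ),\qquad\|W\|\le\tfrac1{16}+\tfrac{25}{16}\cdot\tfrac1{15}=\tfrac16.$$

Let $V=(I+S)^{-1}$. Then $U=U_{n+1}V=VU_{n+1}$, so we may take $Z_{n+1}=V(SZ+ZS-W)V$. For two vectors $v,v'$ put $p=Vv$ and $p'=Vv'$. By Schwarz's inequality in $\mathbb R^3$,

$$\begin{aligned}4|\langle Z_{n+1}v,v'\rangle|&\le\frac{\|p\|}{\sqrt3}\cdot\sqrt3\|Sp'\|+\sqrt3\|Sp\|\cdot\frac{\|p'\|}{\sqrt3}+\frac23\|p\|\|p'\|\\&\le(\|p\|^2+3\|Sp\|^2)^{1/2}(\|p'\|^2+3\|Sp'\|^2)^{1/2}.\end{aligned}$$

Since $0\le S\le I$, we have $I+3S^2\le(I+S)^2$. The right hand side is therefore at most $\|v\|\|v'\|$, and (4.1) is proved.

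We will now estimate $e_n$. By (3.3) and (4.1),

$$e_{n+1}=S_ne_n-U_ng_n,\qquad g_n=Z_nU_ne_n+(I+Z_nU_n)b_n,$$

and $\|g_n\|\le(\frac14+\frac54\cdot\frac1{15})\|e_n\|=\frac13\|e_n\|$. Consequently

$$e_n=T^{2^n-1}e_0-\sum_{k<n}C_{nk}g_k,\qquad C_{nk}=T^{2^n-2^{k+1}}(I-T^{2^k}).\tag{4.2}$$

With $i=n-k$ we have $C_{nk}=S_k^{2^i-2}(I-S_k)$. Since $s^j(1-s)\le e^{-1}/j$ on $[0,1]$, we get $\|C_{nk}\|\le c_i$, where $c_1=1$ and $c_i=\frac34\,2^{-i}$ for $i\ge2$. These numbers satisfy

$$\sum c_i<1.5,\qquad\sum2^{i/2}c_i<2.7.$$

The operators $T^{2^n-1}$ and $C_{nk}$, $k<n$, are nonnegative and add up to $I$. For any such family $Q_k$, Schwarz's inequality gives $\|\sum Q_kv_k\|^2\le\sum\langle Q_kv_k,v_k\rangle$. Thus

$$\|e_n\|^2\le\|e_0\|^2+\tfrac16\max_{k<n}\|e_k\|^2.$$

By induction $\|e_n\|^2\le\frac65\|e_0\|^2$, so all $x_n$ lie in $B$.

From (4.2) we also get

$$\|e_n\|\le\|T^{2^n-1}e_0\|+\tfrac13\sum_{k<n}c_{n-k}\|e_k\|.\tag{4.3}$$

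In case (i) the first term tends to zero by the spectral theorem. Hence $\limsup\|e_n\|\le\frac12\limsup\|e_n\|$, and $e_n\to0$.

In case (ii) the first term is at most $2^{-\nu n}\|w\|$, because $s^j(1-s)^\nu\le(j+1)^{-\nu}$ on $[0,1]$. The numbers $a_n=2^{\nu n}\|e_n\|$ then satisfy $a_0\le\|w\|$ and $a_n\le\|w\|+0.9\max_{k<n}a_k$. This proves (ii).

In case (iii) we note that $\|P_n\|\le\frac54$ and $A_nF'(\alpha)=P_n(I+\Delta(\alpha))$. Lemma 1 therefore applies with $\beta=\frac43$. By (4.1),

$$\sigma_n\le(1-\mu)^{2^n}+\tfrac14+\tfrac1{12}+\tfrac{16}9L\|e_n\|.$$

By (i) this is less than $\frac12$ for large $n$. If $L\|e_0\|\le\frac1{17}$, then $L\|e_N\|\le\frac1{15}$ and $\sigma_N\le e^{-4}+\frac13+\frac{16}{135}<\frac12$. This completes the proof.

The next corollary gives starting values which are available in practice.

**Corollary 1.** *Let $X$ and $Y$ be Hilbert spaces, and let $J=F'(x_0)$ be invertible. Assume that $\|J^{-1}(F'(x)-F'(y))\|\le L\|x-y\|$ in the ball $B$ of radius $\frac{11}{10}\|e_0\|$, and that*

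$$L\|e_0\|\le\tfrac1{32}.$$

*If $A_0=\tau J^*$ with $0<\tau\le\|J\|^{-2}$, then the error bound in Theorem 2(iii) holds with $\mu=\tau\|J^{-1}\|^{-2}$. If $X=Y$ and $J$ is selfadjoint and positive, it also holds for $A_0=\tau I$ with $0<\tau\le\|J\|^{-1}$ and $\mu=\tau\|J^{-1}\|^{-1}$.*

*Proof.* For $x\in B$ we have $\|\Delta(x)\|\le L\|x-x_0\|\le\frac{2.1}{32}<\frac1{15}$. The other assumptions of Theorem 2(iii) are immediate.

## 5. A Generalization. Ritt Operators

We return to Banach spaces. We complexify $X$ with the norm $\|x+iy\|=\sup_\theta\|x\cos\theta-y\sin\theta\|$, under which operators on $X$ keep their norms. The constant $K(T)\ge1$ is defined by (1.3) in this space. We put $K(T)=\infty$ if $I-zT$ is singular for some $|z|<1$.

Operators with $K(T)<\infty$ are called Ritt operators. They are power bounded and satisfy $\|T^j(I-T)\|=O(1/j)$, see [10, 13].

**Theorem 3.** *There is an absolute constant $C$ with the following property. Let $T=I-A_0J$, $K=K(T)<\infty$ and $\ell=1+\log K$. Assume that (3.1) holds in the ball $B$ of radius $CK\ell\|e_0\|$, with*

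$$\delta\le\frac1{CK\ell^2}.$$

*Then all $x_n$ lie in $B$, and the following hold.*

*(i) If $T^je_0\to0$, then $x_n\to\alpha$.*

*(ii) If the spectral radius of $T$ is less than one, $J=F'(\alpha)$, and (3.2) holds for some $L$, then the convergence is R-quadratic.*

**Remark.** The condition in (i) says that the method converges for the linear function $J(x-\alpha)$. It holds for every $e_0$ in the closure of the range of $A_0J$. If $\|T\|$ is well below one, direct norm estimates give better constants. The gain occurs when $\|T\|\ge1$, or when $K$ is much smaller than $1/(1-\|T\|)$.

The proof follows the resolvent of $T_n$ instead of its norm. For a function $f(z)=\sum f_jz^j$, analytic in the unit disc with values in a complex Banach space, we write

$$|f|_0=\sup\|f(z)\|,\qquad|f|_1=\sup|1-z|\,\|f(z)\|,$$

$$\partial f=(1-z)f',\qquad D_pf=\sum_jf_{pj}z^j.$$

Clearly $|f|_1\le2|f|_0$ and $D_pD_q=D_{pq}$. By the maximum principle, multiplication by $z$ changes neither norm. Part (a) of the next lemma is akin to the known bound of order $K\ell$ for the powers of a Ritt operator, see [16].

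**Lemma 2.** *Let $\Lambda\ge1$.*

*(a) If $|f|_1\le a$ and $|\partial f|_1\le\Lambda a$, then $|D_pf|_1\le71(1+\log\Lambda)a$ for all $p\ge1$.*

*(b) There are numbers $\gamma_p$, depending only on $p$ and $\Lambda$, with $\gamma_1=2$ and $\sum_{i\ge0}\gamma_{2^i}\le71(1+\log\Lambda)$, such that $f(0)=0$, $|f|_0\le a$ and $|\partial f|_0\le\Lambda a$ imply $|D_pf|_0\le\gamma_pa$.*

*Proof.* By the maximum principle it is enough to consider $z=e^{-s}$ with $s$ in the rectangle $0<\operatorname{Re}s\le1$, $|\operatorname{Im}s|\le\pi$. Its diameter is less than $7$. We have

$$D_pf(e^{-s})=\frac1p\sum_{-p/2<j\le p/2}f(w_j(s)),\qquad w_j(s)=e^{-(s+2\pi ij)/p}.$$

In the rectangle $|w_j'(s)|\le1/p$ and $|1-w_0(s)|\ge|1-e^{-s}|/p$. For $j\ne0$ the argument of $w_j(s)$ has distance at least $(2|j|-1)\pi/p$ from $2\pi\mathbb Z$. Since $|1-re^{i\theta}|\ge|\sin(\theta/2)|$ for $r\ge0$, it follows that $|1-w_j(s)|\ge|j|/p$.

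The mean value of $D_pf(e^{-s'})$ over the side $\operatorname{Re}s'=1$ is $f(0)$. Hence

$$\|D_pf(z)-f(0)\|\le\sup_{s'}\frac1p\sum_j\|f(w_j(s))-f(w_j(s'))\|,\tag{5.1}$$

where $s'$ runs over this side. We estimate each difference either by the triangle inequality or by integrating the derivative from $s$ to $s'$. We will use that

$$\omega=\sum_{j\ge1}\min(2/j,\,7\Lambda/j^2)\le16+2\log\Lambda,$$

which is seen by splitting the sum at $j=\Lambda$.

In case (a) the difference with index $j\neq0$ is at most $pa\min(2/|j|,7\Lambda/j^2)$. The difference with index $0$ is at most $pa/|1-z|+2pa$. Since $\|f(0)\|\le a$, we obtain $|D_pf|_1\le(7+4\omega)a$.

In case (b) the corresponding bounds are $a\min(2,7\Lambda/|j|)$ and $2a$. We may therefore take

$$\gamma_p=\frac2p\Big(1+\sum_{1\le j\le p/2}\min(2,7\Lambda/j)\Big).$$

The sum of $1/p$ over the powers of two with $p\ge2j$ is at most $1/j$. Thus $\sum_i\gamma_{2^i}\le4+2\omega$, and the lemma is proved.

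*Proof of Theorem 3.* For a Ritt operator $S$ let $R_S(z)=(I-zS)^{-1}$, so that $K(S)=|R_S|_1$. From $z(I-S)R_S=I-(1-z)R_S$ we get

$$|(I-S)R_S|_0\le2K(S),\qquad|(I-S)R_Sv|_0\le2|R_Sv|_1\tag{5.2}$$

for every vector $v$. Differentiation gives

$$\partial R_S=G_SR_S=R_SG_S,\qquad G_S=I-(I-S)R_S,\qquad|G_S|_0\le3K(S).\tag{5.3}$$

By (5.3), both $R_T$ and $zR_T$ satisfy the assumptions of Lemma 2(a) with $a=K$ and $\Lambda=5K$. Now $D_pR_T=R_{T^p}$ and $D_p(zR_T)=zR_{T^p}T^{p-1}$. With $\Gamma=142K(1+\log5K)$ we thus have, for all $p\ge1$,

$$K(T^p)\le\Gamma/2,\qquad|R_{T^p}T^{p-1}|_1\le\Gamma/2.\tag{5.4}$$

Let $\gamma_p$ be the numbers of Lemma 2(b) for $\Lambda=20\Gamma$, and let $\gamma=\sum_i\gamma_{2^i}\ge2$. Then $\Gamma/(K\ell)$ and $\gamma/\ell$ are bounded by absolute constants. We choose $C$ so large that the assumptions of the theorem imply

$$\Gamma\le CK\ell,\qquad48\,\delta\,\Gamma\gamma\le1.\tag{5.5}$$

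Put $v_n(z)=zR_{T_n}(z)e_n$ and $\varepsilon_n=|v_n|_1$. Note that $\|e_n\|\le\varepsilon_n$. We will prove by induction that

$$K(T_n)\le\Gamma,\qquad\varepsilon_n\le\Gamma\|e_0\|.\tag{5.6}$$

This is clear for $n=0$.

We first examine a single step. Assume that $K(T_k)\le\Gamma$, and write $S=T_k$, $P=P_k$, $\Delta=\Delta_{k+1}$ and $R=R_{S^2}$. The even and odd parts of $R_S(w)$ are $R(w^2)$ and $wR(w^2)S$. By (5.2) we therefore have

$$K(S^2)\le2\Gamma,\qquad|RP|_0\le2\Gamma,\qquad|RSP|_0\le2\Gamma,\qquad|RSPe_k|_0\le2\varepsilon_k.$$

Since $PRP=RP-RSP$, we get $|\Delta PRP|_0\le4\delta\Gamma\le\frac12$. By (3.4),

$$I-zT_{k+1}=(I-zS^2)(I-zRP\Delta P).$$

The last factor is invertible because $I-z\Delta PRP$ is. So $R_+=(I-zT_{k+1})^{-1}$ exists in the disc, and

$$R_+P=RP(I-z\Delta PRP)^{-1},\qquad|R_+P|_0\le4\Gamma.$$

Define

$$\psi_k=R_+-D_2R_S=R_+-R=z\chi,\qquad\chi=R_+P\Delta PR.$$

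Then $|\psi_k|_0\le8\|\Delta\|\Gamma^2\le\Gamma$, and hence $K(T_{k+1})\le4\Gamma$. By (5.3),

$$\partial\psi_k=(1-z)\chi+z(G_{T_{k+1}}\chi+\chi G_{S^2}),$$

where the two functions $G$ are bounded by $12\Gamma$ and $6\Gamma$. Thus $|\partial\psi_k|_0\le20\Gamma\cdot8\|\Delta\|\Gamma^2$, and Lemma 2(b) gives

$$|D_p\psi_k|_0\le8\gamma_p\Gamma^2\|\Delta_{k+1}\|.\tag{5.7}$$

We treat the error in the same way. We have $D_2v_k=zRSe_k$, and by (3.3)

$$\xi_k=v_{k+1}-D_2v_k=zR_+P\eta,\qquad\eta=z\Delta RSPe_k-b_k.$$

Here $|\eta|_0\le3\delta\varepsilon_k$, and by (5.3) $|\partial\eta|_0\le(2+6\Gamma)\,2\delta\varepsilon_k\le16\delta\Gamma\varepsilon_k$. It follows that $|\xi_k|_0\le12\delta\Gamma\varepsilon_k$ and

$$|\partial\xi_k|_0\le(2+12\Gamma)\,12\delta\Gamma\varepsilon_k+64\delta\Gamma^2\varepsilon_k\le20\Gamma\cdot12\delta\Gamma\varepsilon_k.$$

Lemma 2(b) now gives

$$|D_p\xi_k|_0\le12\gamma_p\delta\Gamma\varepsilon_k.\tag{5.8}$$

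Suppose that (5.6) holds for all $k<n$. By the definitions of $\psi_k$ and $\xi_k$,

$$R_{T_n}=R_{T^{2^n}}+\sum_{k<n}D_{2^{n-k-1}}\psi_k,\qquad v_n=D_{2^n}v_0+\sum_{k<n}D_{2^{n-k-1}}\xi_k.\tag{5.9}$$

The first equation, with (5.4), (5.5) and (5.7), gives $K(T_n)\le\Gamma/2+16\delta\Gamma^2\gamma\le\Gamma$. In the second we have $D_{2^n}v_0=zR_{T^{2^n}}T^{2^n-1}e_0$, so (5.4), (5.5) and (5.8) give

$$\varepsilon_n\le\frac\Gamma2\min\big(\|e_0\|,\|T^{2^n-1}e_0\|\big)+\frac1{2\gamma}\sum_{k<n}\gamma_{2^{n-k-1}}\,\varepsilon_k.\tag{5.10}$$

Hence $\varepsilon_n\le\Gamma\|e_0\|$. This proves (5.6), and shows that all $x_n$ lie in $B$.

If $T^je_0\to0$, then (5.10) gives $\limsup\varepsilon_n\le\frac12\limsup\varepsilon_n$. This proves (i).

In case (ii) we have $x_n\to\alpha$ by (i). Moreover $A_0J$ is invertible, so $J$ is injective and $\Delta(\alpha)=0$. Thus $\Delta_n\to0$. Comparing the coefficients of $z$ in the first equation of (5.9), and using (5.7), we find

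$$\|T_n-T^{2^n}\|\le8\Gamma^2\sum_{k<n}\gamma_{2^{n-k-1}}\|\Delta_{k+1}\|\to0.$$

Therefore $E_n=T_n\to0$, and Lemma 1 applies for large $N$. This completes the proof.

**Corollary 2.** *Let $J=F'(\alpha)$ be invertible, and let $T=I-A_0J$ have spectral radius less than one. Assume that $\|J^{-1}F'(x)-I\|\le L\|x-\alpha\|$ in the ball of radius $CK\ell\|e_0\|$. If*

$$L\|e_0\|\le\frac1{C^2K^2\ell^3},$$

*then $x_n$ converges R-quadratically to $\alpha$.*

*Proof.* The constant $K$ is finite, and (3.1) holds with $\delta=CK\ell L\|e_0\|$.

## 6. Two Counterexamples

We will now show that the Ritt condition cannot be dispensed with. The rank one perturbation used below is familiar from the theory of stability radii, see [8].

**Theorem 4.** *Let $X$ be a complex Banach space, regarded as a real one. Let $A_0$ and $J$ be any operators such that $T=I-A_0J$ is complex-linear, and let $4\le k<K(T)\le\infty$. Then there are a continuously differentiable $F:X\to Y$ with $F(0)=0$ and $F'(0)=J$, and a point $x_0$ in the range of $A_0J$, with the following properties. Conditions (3.1) and (3.2) hold in all of $X$, with $\alpha=0$, $\delta\le8/k$ and $L\|x_0\|\le16/k$. Nevertheless $\|x_n\|\to\infty$.*

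**Remark.** Fix a complex-linear $T$, and consider initial errors in the range of $A_0J$. By Theorems 3 and 4, there is a $\delta>0$ for which (3.1) on $X$ guarantees convergence if and only if $T$ is a Ritt operator. For $K>4$ the supremum of these $\delta$ lies between $1/(CK\ell^2)$ and $8/K$.

*Proof.* Let $K_X$ be the supremum (1.3), computed with the complex structure of $X$ itself. We claim that $K(T)\le2K_X$. We may assume that $K_X$ is finite. Write $f(z)=(1-z)(I-zT)^{-1}=\sum z^jS_j$, where the $S_j$ are real polynomials in $T$. The operators $\sum\operatorname{Re}(z^j)S_j$ and $\sum\operatorname{Im}(z^j)S_j$ on $X$ are equal to $(f(z)+f(\bar z))/2$ and $(f(z)-f(\bar z))/2i$. Both have norm at most $K_X$, and the claim follows.

We now work in $X$. Since $K_X>k/2$, and since a resolvent is unbounded near the spectrum, there are $z$ with $|z|<1$ and a unit vector $v$ such that $I-zT$ is invertible and $\|(1-z)(I-zT)^{-1}v\|>k/2$. In particular $z\ne0$. Put

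$$x_0=z(I-T)(I-zT)^{-1}v=v-(1-z)(I-zT)^{-1}v.$$

Then $\|x_0\|>k/2-1\ge k/4$. Choose a complex-linear functional $\varphi$ with $\varphi(x_0)=1$ and $\|\varphi\|=1/\|x_0\|$.

Let $h(\zeta)=(2|\zeta|^2-|\zeta|^4)\zeta$ for $|\zeta|\le1$, and $h(\zeta)=\zeta$ for $|\zeta|\ge1$. As a map of the plane, $h$ is continuously differentiable. The norm of its derivative is $6|\zeta|^2-5|\zeta|^4$ in the unit disc and $1$ outside, so it is at most $\min(2,4|\zeta|)$. Define

$$F(x)=J\big(x-h(\varphi(x))v\big).$$

Then (3.1) and (3.2) hold with $\delta=2/\|x_0\|$ and $L=4/\|x_0\|^2$, which gives the stated bounds.

On the set $|\varphi(x)|\ge1$ we have $F(x)=\tilde Jx$ and $F'(x)=\tilde J$, where $\tilde Jx=J(x-\varphi(x)v)$. The complex-linear operator $\tilde T=I-A_0\tilde J$ satisfies

$$\tilde Tx_0=Tx_0+(I-T)v=x_0/z.$$

By induction $I-A_n\tilde J=\tilde T^{2^n}$ and $x_n=z^{1-2^n}x_0$, since all these points lie in the set $|\varphi(x)|\ge1$. This completes the proof.

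Our second example shows that the exponent $2$ of $K$ in Corollary 2 cannot be lowered. Let $X=Y=\mathbb R^3$ with the max-norm, let $k\ge2$, and take

$$F(a,b,c)=(a,\,b,\,c+ac),\qquad A_0=\begin{pmatrix}1&-k&0\\0&1&0\\0&0&2-1/k\end{pmatrix}.$$

Here $\alpha=0$, $J=I$ and $L=2$. The spectral radius of $T$ is $1-1/k$, and $K(T)=2(k+1)$. Start at $x_0=(0,r,r)$ with $r=1/(k(2k-1))$, so that $L\|e_0\|\le12/K^2$. We find

$$x_1=\Big(\frac1{2k-1},\,0,\,c_1\Big),\qquad c_1=-(1-1/k)r.$$

The rows of $A_1$ are $(1,0,0)$, $(0,1,0)$ and $(2-1/k)c_1\cdot(-1,k,0)$. Hence $x_2=(0,0,(1+1/k)c_1)\ne0$. The third column of $A_1$ vanishes, and by (1.2) so does that of every later $A_n$. Therefore $x_n=x_2$ for all $n\ge2$, and the iteration stops at a point which is not a solution.

## 7. Numerical Aspects

Hald starts the iteration for systems by inverting $F'(x_0)$. Corollary 1 shows that this can be omitted. With the largest admissible $\tau$, the quadratic phase begins after at most $2\log_2\kappa+3$ steps, or $\log_2\kappa+3$ steps in the positive definite case. These steps cost more arithmetic than one Gaussian elimination, see the operation counts in [6, 7]. Their merit is that they consist of matrix products only. All our statements refer to exact data and exact arithmetic.

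As a first example consider

$$-(a(u'))'=\phi,\qquad u(0)=u(1)=0,$$

where $a'$ is Lipschitz continuous and $|a'-1|\le\frac1{15}$. Let $D$ be the matrix of first difference quotients for the mesh size $h$. The discrete problem is $F(u)=D^{\mathsf T}a(Du)-\phi=0$. It has a unique solution because $F$ is strongly monotone, see [12].

We take $J=D^{\mathsf T}D$ and use the inner product $\langle v,w\rangle=Dv\cdot Dw$. Then

$$\langle\Delta(u)v,w\rangle=\big((a'(Du)-1)Dv\big)\cdot Dw,$$

so (3.1) holds everywhere with $\delta=\frac1{15}$. For $A_0=\frac14h^2I$ the operator $A_0J$ is selfadjoint with eigenvalues $\sin^2(j\pi h/2)$, $0<j<1/h$. By Theorem 2 the method converges R-quadratically for every $h$ and from every starting point. In contrast, $I-A_0F'(u)$ has an eigenvalue $1-O(h^2)$ for every $u$. Thus $1-d=O(h^2)$ in every operator norm.

As a second example consider a discretized Hammerstein equation of the first kind, $Hg(u)=\phi$. Here $H$ is a nonsingular matrix, $g$ acts componentwise, $g'$ is Lipschitz continuous and $|g'-1|\le\frac1{15}$. In the Euclidean norm, (3.1) holds everywhere with $J=H$ and $\delta=\frac1{15}$. For $A_0=\tau H^{\mathsf T}$ with $0<\tau\le\|H\|^{-2}$, the method therefore converges R-quadratically from every starting point, however small the singular values of $H$ are. The bound in Theorem 2(ii) holds with the same constant for all discretizations.

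## References

1. Argyros, I. K., George, S.: Extending the applicability of an Ulm-Newton-like method under generalized conditions in a Banach space. Trans. A. Razmadze Math. Inst. **174**, 15–22 (2020)
2. Ben-Israel, A., Cohen, D.: On iterative computation of generalized inverses and associated projections. SIAM J. Numer. Anal. **3**, 410–419 (1966)
3. Burmeister, W.: Inversionsfreie Verfahren zur Lösung nichtlinearer Operatorgleichungen. Z. Angew. Math. Mech. **52**, 101–110 (1972)
4. Ezquerro, J. A., Hernández, M. A.: The Ulm method under mild differentiability conditions. Numer. Math. **109**, 193–207 (2008)
5. Galperin, A., Waksman, Z.: Ulm's method under regular smoothness. Numer. Funct. Anal. Optim. **19**, 285–307 (1998)
6. Golub, G. H., Van Loan, C. F.: Matrix computations, 4th ed. Baltimore: Johns Hopkins University Press 2013
7. Hald, O. H.: On a Newton-Moser type method. Numer. Math. **23**, 411–426 (1975)
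8. Hinrichsen, D., Pritchard, A. J.: Stability radius for structured perturbations and the algebraic Riccati equation. Systems Control Lett. **8**, 105–113 (1986)
9. Kaltenbacher, B., Neubauer, A., Scherzer, O.: Iterative regularization methods for nonlinear ill-posed problems. Berlin: de Gruyter 2008
10. Lyubich, Yu.: Spectral localization, power boundedness and invariant subspaces under Ritt's type condition. Studia Math. **134**, 153–167 (1999)
11. Mathé, P., Hofmann, B.: Regularization of the metric generalized inverse in Banach spaces and the dichotomy phenomenon. arXiv:2606.26730 (2026)
12. Ortega, J. M., Rheinboldt, W. C.: Iterative solution of nonlinear equations in several variables. New York: Academic Press 1970
13. Nagy, B., Zemánek, J.: A resolvent condition implying power boundedness. Studia Math. **134**, 143–151 (1999)
14. Potra, F. A., Pták, V.: Nondiscrete induction and an inversion-free modification of Newton's method. Časopis Pěst. Mat. **108**, 333–341 (1983)
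15. Ramm, A. G., Smirnova, A. B.: Continuous regularized Gauss-Newton-type algorithm for nonlinear ill-posed equations with simultaneous updates of inverse derivative. Int. J. Pure Appl. Math. **2**, 23–34 (2002)
16. Schwenninger, F. L.: Functional calculus estimates for Tadmor-Ritt operators. J. Math. Anal. Appl. **439**, 103–124 (2016)
17. Ulm, S.: On iterative methods with successive approximation of the inverse operator (Russian). Izv. Akad. Nauk Est. SSR **16**, 403–411 (1967)
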